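# Residual empirical processes of penalized least squares fits to time-varying autoregressions, without bracketing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residuals of an exponentially stable, heteroscedastic, time-varying autoregression whose errors have light tails and a positive density with polynomially bounded score. The coefficient functions are fitted by least squares under an arbitrary non-random constraint and penalty, neither of which need be convex. Suppose that the estimation error lies in a uniformly bounded set whose Gaussian width and squared Euclidean radius are at most $D$. We show that the sequential empirical distribution functions of the residuals and of the innovations then differ by at most $D/n+D^{1/4}/n^{3/4}$, up to logarithmic factors, and that this order is attained up to such factors. The fit is therefore negligible at the $\sqrt n$ scale for $D$ almost as large as $n^{1/2}$. For estimators that are not of least squares type, this can fail already at $D=n^{1/3}$. Applications include coefficients of bounded variation, Hölder coefficients of order above $1/2$, change point fits, and a test of homoscedasticity.

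**Keywords:** Exponential inequality; Gaussian width; locally stationary processes; non-convex least squares; residual empirical process.

## 1. INTRODUCTION

Let $Y_{1-p},\dots,Y_n$ be observations from the time-varying autoregressive (AR) model

$$Y_t=\theta(t/n)'\mathbf Y_{t-1}+\eta_t,\qquad \eta_t=\sigma(t/n)\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$

where $\mathbf Y_{t-1}=(Y_{t-1},\dots,Y_{t-p})'$, the $\epsilon_t$ are i.i.d. with mean 0 and variance 1, and time is rescaled as in Dahlhaus (1997). An estimator $\hat\theta$ gives residuals $\hat\eta_t=Y_t-\hat\theta(t/n)'\mathbf Y_{t-1}$. Put

$$\hat F_n(\alpha,z)=\frac1n\sum_{t\le\alpha n}\mathbf 1\{\hat\eta_t\le z\},\qquad F_n(\alpha,z)=\frac1n\sum_{t\le\alpha n}\mathbf 1\{\eta_t\le z\}.$$

Chandler and Polonik (2017, Theorem 2) proved that

$$\Delta_n:=\sup_{\alpha\in[0,1],\,z\in\mathbb R}|\hat F_n(\alpha,z)-F_n(\alpha,z)|=o_P(n^{-1/2}) \tag{2}$$

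if, among other conditions, $\hat\theta$ converges slightly faster than $n^{-1/4}$ and $\hat\theta-\theta$ lies in a class with small bracketing entropy. For entropy of order $u^{-a}$, their conditions require $a<1$. This excludes monotone functions, Lipschitz balls and balls of bounded variation, the last being a standard model for the coefficients (Dahlhaus and Polonik, 2009). The rate condition alone would allow every $a<2$.

We close this gap for penalized least squares estimators. Under stability of (1) and tail conditions on the errors and their density, Theorem 1 shows that, with probability tending to one,

$$\Delta_n\le(\log n)^C\beta_n(D),\qquad \beta_n(D)=\frac Dn+\frac{D^{1/4}}{n^{3/4}}. \tag{3}$$

Here $D$ bounds the squared radius and the Gaussian width of a uniformly bounded set containing $\hat\theta-\theta$, and acts as an effective dimension. We use no bracketing, convexity, sample splitting or bias correction. In particular, (2) follows for least squares over bounded classes that contain $\theta$ and have entropy exponent $a<2$.

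Theorem 3 shows that both terms of $\beta_n$ are needed. It also shows that (2) is false for general estimators when $a=1$. Thus any improvement of the entropy exponent of Chandler and Polonik has to use how the estimator is constructed.

Results like (2) for parametric AR models go back to Boldin (1982). For residuals of kernel and local polynomial fits, see Akritas and Van Keilegom (2001), Müller *et al.* (2009) and Selk and Neumeyer (2013). Phandoidaen and Richter (2021) develop entropy bounds for non-smooth classes under local stationarity. The orders $n^{1/3}$ and $n^{1/2}$ are familiar from linear regression with $k$ parameters. There Chen and Lockhart (2001) treat arbitrary designs when $k^3\log^2k/n\to0$, while Portnoy (1986) and Mammen (1996) identify a bias that becomes visible when $k^2$ is of order $n$. We know of no published result that reaches the order $n^{1/2}$ for least squares over general non-convex sets.

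Chen *et al.* (2022) replace Donsker conditions by an assumption of leave-one-out stability in i.i.d. moment problems. Caponnetto and Rakhlin (2006) and Kur *et al.* (2023) bound the $L_2$ distance between near-minimizers of an empirical risk. Our proof also rests on stability. We derive it from the least squares property, in a coordinatewise form that is strong enough for indicator functions.

Section 2 states the upper bounds and Section 3 the lower bounds. Section 4 contains applications, and all proofs are in Section 5.

*Remark on measurability.* Probabilities of events that are not measurable are to be read as outer probabilities.

## 2. RESIDUAL EMPIRICAL PROCESSES UNDER LEAST SQUARES FITTING

We identify $g:[0,1]\to\mathbb R^p$ with its values $g_t=g(t/n)$, $t=1,\dots,n$. Write $|g_t|$ for the Euclidean norm, $\|g\|^2=\sum_t|g_t|^2$ and $d_n(g,\tilde g)=n^{-1/2}\|g-\tilde g\|$. Covering numbers are denoted by $N(u,\mathcal G,d_n)$. The Gaussian width of a class $\mathcal G$ is

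$$w(\mathcal G)=\mathrm E\sup_{g\in\mathcal G}\Big|\sum_{t=1}^n g_t'\zeta_t\Big|,\qquad \zeta_t\ \text{i.i.d. }N(0,I_p).$$

Let $\Theta_n$ be any non-random set of functions and $\mathrm{pen}:\Theta_n\to[0,\infty)$ any non-random penalty. For a number $1\le D\le n$, which may depend on $n$, we consider estimators $\hat\theta\in\Theta_n$ with

$$Q(\hat\theta)\le\inf_{\Theta_n}Q+\frac Dn,\qquad Q(\vartheta)=\frac12\sum_{t=1}^n(Y_t-\vartheta_t'\mathbf Y_{t-1})^2+\mathrm{pen}(\vartheta). \tag{4}$$

**Assumptions.** The order $p$ is fixed, and there are constants $K\ge1$, $\kappa>0$ and $0<\rho<1$ such that:

(i) $1/K\le\sigma\le K$, and the companion matrices $A_t$ of $\theta(t/n)$ satisfy $\|A_t\cdots A_{s+1}\|_{\rm op}\le K\rho^{t-s}$ for $0\le s<t\le n$.

(ii) $\mathbf Y_0$ is independent of $(\epsilon_1,\dots,\epsilon_n)$, and $\mathrm Ee^{|\epsilon_1|^\kappa}+\mathrm Ee^{|\mathbf Y_0|^\kappa}\le K$.

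(iii) $\epsilon_1$ has a density $f>0$, $\log f$ is locally Lipschitz, and $|(\log f)'(x)|\le K(1+|x|)^K$ almost everywhere.

**Theorem 1.** *Suppose that (i)–(iii) hold and that $\hat\theta$ satisfies (4). Let $\mathcal G_n$ be a non-random class with*

$$\sup_{g\in\mathcal G_n}\max_t|g_t|\le 2K,\qquad \sup_{g\in\mathcal G_n}\|g\|^2\le D,\qquad w(\mathcal G_n)\le D. \tag{5}$$

*For every $b>0$ there are $C$ and $n_0$, depending only on $b,p,K,\kappa,\rho$, such that for $n\ge n_0$*

$$P\big(\hat\theta-\theta\in\mathcal G_n,\ \Delta_n>(\log n)^C\beta_n(D)\big)\le(\log n)^{-b}.$$

*In particular, (2) holds if $P(\hat\theta-\theta\in\mathcal G_n)\to1$ and $D=o(\sqrt n/(\log n)^C)$.*

**Discussion of assumptions.** The bound on the companion matrices holds if $\theta$ has bounded variation and the roots of the AR polynomials stay uniformly outside the unit disk (Dahlhaus and Polonik, 2009, proof of Proposition 2.4). No smoothness of $\sigma$ is needed. The tail condition on $\epsilon_1$ is weaker than the cumulant condition of Chandler and Polonik (2017).

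Assumption (iii) is an additional restriction compared with their positive Lipschitz density. It holds for normal, logistic and Laplace laws and for finite normal mixtures. On the other hand, we cover all $z\in\mathbb R$ without their condition $\sup_g\max_t|g_t'\mathbf Y_{t-1}|=O_P(1)$. We have not tried to optimize the power of the logarithm.

The next result replaces the event $\hat\theta-\theta\in\mathcal G_n$ by a deterministic condition. Let

$$\mathcal G(u)=\{\vartheta-\theta:\ \vartheta\in\Theta_n,\ \|\vartheta-\theta\|^2+\mathrm{pen}(\vartheta)\le u\}.$$

**Theorem 2.** *Suppose that (i)–(iii) and (4) hold and that the functions in $\Theta_n$ are bounded by $K$. There are constants $C_1$ and $C$, depending only on $p,K,\kappa,\rho$, with the following property. If $\mathcal G(D)\ne\emptyset$ and $w(\mathcal G(u))\le u/(\log n)^{C_1}$ for all $u\ge D$, then (3) holds with probability tending to one.*

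## 3. LOWER BOUNDS

Take $p=1$, $\theta=0$, $\sigma=1$, and let $Y_t=\eta_t$, $t\ge0$, be i.i.d. standard normal. Let $D\to\infty$ be integers with $D=o(n)$. Split $\{1,\dots,n\}$ into $D$ intervals whose lengths differ by at most one. Let $\Theta_n$ consist of the functions that on each interval equal either $\delta$ or $-\delta$, where $\delta=c_1\sqrt{D/n}$.

**Theorem 3.** *For a sufficiently small constant $c_1>0$, the class $\mathcal G_n=\Theta_n$ satisfies (5), and there is $c>0$ such that:*

*(a) The least squares estimator over $\Theta_n$ has $\Delta_n\ge cD/(n\log n)$ with probability tending to one.*

*(b) The least squares estimator over the one-point set $\{\vartheta\equiv\delta\}$ has $\Delta_n\ge cD^{1/4}n^{-3/4}$ with probability at least $c$, for large $n$.*

*(c) Some estimator with values in $\Theta_n$ has $\Delta_n\ge c(D/n)^{3/4}$ with probability tending to one.*

**Remarks.**

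(a) Parts (a) and (b) show that the rate and the threshold $D\approx\sqrt n$ in Theorem 1 are optimal up to logarithmic factors.

(b) For $D=\lceil n^{1/3}\rceil$, the sets $\Theta_n$ lie in a fixed ball of bounded variation, whose bracketing entropy is $O(1/u)$. The estimator in part (c) converges uniformly at rate $n^{-1/3}$ and still violates (2). The least squares estimator has the same distance from $\theta$ at every time point, and it satisfies (2).

## 4. APPLICATIONS

From now on, $x\lesssim y$ means $x\le(\log n)^Cy$ for large $n$ and some constant $C$, and $x=\tilde O(y)$ means $|x|\lesssim y$.

### 4.1. Specific estimators

**Corollary 1.** *Suppose that (i)–(iii) hold, that the functions in $\Theta_n$ are bounded by $K$, and that $\hat\theta$ minimizes $Q$ over $\Theta_n$ up to $1/n$. The following bounds hold with probability tending to one.*

*(a) Let $\mathrm{pen}=0$, $\theta\in\Theta_n$ and $\log N(u,\Theta_n,d_n)\le K'u^{-a}$ for all $u>0$, where $K'$ is fixed and $0<a<2$. Then*

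$$\Delta_n\lesssim n^{-2/(2+a)}+n^{-(3+a)/(4+2a)}.$$

*(b) Let $\mathrm{pen}=0$, $1\le k_n\le n$, $\log N(1/n,\Theta_n,d_n)\le k_n$, and $\|\vartheta-\theta\|^2\le k_n$ for some $\vartheta\in\Theta_n$. Then $\Delta_n\lesssim\beta_n(k_n)$.*

*(c) Let $\Theta_n$ contain all functions bounded by $K$, and let $\mathrm{pen}(\vartheta)=(\log n)^{C_2}\#\{t\ge2:\vartheta_t\ne\vartheta_{t-1}\}$ with $C_2$ sufficiently large. Then $\Delta_n\lesssim n^{-2/3}$ if $\theta$ has bounded variation, and $\Delta_n\lesssim n^{-2s/(2s+1)}$ if $\theta$ is Hölder of order $s\in(1/2,1]$.*

Parts (a) and (c) imply (2). Part (a) covers monotone functions and balls of bounded variation, where $a=1$ and the rate is $n^{-2/3}$. It also covers Hölder balls of order $s>1/2$, where $a=1/s$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5). Part (b) gives (2) for step functions with up to $n^{1/2-\varepsilon}$ unknown change points. The estimator in (c) does not require knowledge of the smoothness.

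### 4.2. Testing for constant variance

Fix $0<\gamma<1$ and let $\hat q$ be the $\lceil\gamma n\rceil$-th largest of the $|\hat\eta_t|$. The statistic proposed by Chandler and Polonik (2017) is

$$T_n=\sqrt{\frac n{\gamma(1-\gamma)}}\ \sup_{\alpha\in[0,1]}|\hat G_n(\alpha)-\alpha\gamma|,\qquad \hat G_n(\alpha)=\frac1n\sum_{t\le\alpha n}\mathbf 1\{|\hat\eta_t|\ge\hat q\}.$$

**Corollary 2.** *Suppose that $\sigma$ is constant and that (i)–(iii) and (2) hold, as in Corollary 1(a) or (c). Then $T_n$ converges in distribution to the supremum of the absolute value of a Brownian bridge.*

## 5. PROOFS

We first prove an exponential inequality for indicators whose thresholds are Lipschitz functions of the whole sample. A least squares fit over a non-convex set need not even be continuous in the data. We therefore study near-minimizers of $Q$, and use the results to enclose the fit between two maps that are Lipschitz on a set of large probability. The letters $c,C$ denote positive constants that do not depend on $n$.

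### 5.1. An exponential inequality

Let $\eta_1,\dots,\eta_n$ be independent with values in an open interval $J$. Let their distribution functions $F_t$ have densities $f_t$ that are positive and continuous on $J$. Let $I=[z-r,z+r]\subset J$ satisfy $\max_If_t\le2\min_If_t$ for all $t$. For $|a|\le r$ put

$$\psi_t(x,a)=\mathbf 1\{x\le z+a\}-\mathbf 1\{x\le z\}-\frac{F_t(z+a)-F_t(z)}{P(\eta_t\in I)}\,\mathbf 1_I(x).$$

**Lemma 1.** *Let $k:J^n\to[-r,r]^n$ be locally Lipschitz, with $P(\eta_t-k_t(\eta)=z)=0$ for all $t$. Let $\Omega\subset J^n$ be a Borel set and $M,V\ge1$. Suppose that the restriction of $k$ to $\Omega$ is $M$-Lipschitz in the Euclidean norm, and that almost everywhere on $\Omega$*

$$\sum_t|\partial_tk_t|\le M,\qquad\sum_t\|\nabla k_t\|^2\le M^2,\qquad\sum_t|k_t|\le rV.$$

*Then $S=\sum_t\psi_t(\eta_t,k_t(\eta))$ satisfies, for all $x>0$,*

$$P\big(\eta\in\Omega,\ |S|>32Mx+12\sqrt{Vx}\big)\le4e^{1-x}.$$

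The proof uses a finite-dimensional anticipating change of variables, in the spirit of Ramer (1974).

*Proof.* The maps $k\vee0$ and $k\wedge0$ satisfy the same hypotheses, and their sums add up to $S$. We treat $k\ge0$. The other case is the same with $-\psi_t$ in place of $\psi_t$.

For $|\lambda|\le1/(8M)$ define

$$\Psi_t(x,a)=\int_{-\infty}^x(1+\lambda\psi_t(y,a))f_t(y)\,dy,\qquad T(y)=\big(\Psi_t(y_t,k_t(y))\big)_{t\le n}.$$

The function $\psi_t(\cdot,a)$ is bounded by 1, vanishes outside $I$, and has mean zero. Hence $\Psi_t(\cdot,a)$ is a distribution function, strictly increasing on $J$ and equal to $F_t$ outside $I$. The map $T:J^n\to[0,1]^n$ is locally Lipschitz. For $x\ne z+a$,

$$\partial_a\Psi_t(x,a)=\lambda f_t(z+a)\big[\mathbf 1\{x>z+a\}-P(\eta_t\le x\mid\eta_t\in I)\big],$$

so that $|\partial_a\Psi_t(x,a)|\le|\lambda|\,\mathbf 1_I(x)\max_If_t$.

Suppose that $T(y)=T(\tilde y)$ with $y,\tilde y\in\Omega$. If $y_t$ or $\tilde y_t$ lies outside $I$, then $y_t=\tilde y_t$. Otherwise the bound on $\partial_a\Psi_t$ gives $|y_t-\tilde y_t|\le4|\lambda|\,|k_t(y)-k_t(\tilde y)|$. Thus $\|y-\tilde y\|\le\frac12\|y-\tilde y\|$, and $T$ is injective on $\Omega$.

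For almost every $y$, no $y_t$ equals $z$, $z\pm r$ or $z+k_t(y)$, so the chain rule applies. The Jacobian matrix of $T$ is

$$\mathrm{diag}\big(f_t(y_t)(1+\lambda\psi_t)\big)\,(I_n+B),\qquad |B_{ts}|\le4|\lambda|\,|\partial_sk_t|.$$

Almost everywhere on $\Omega$, both $|\mathrm{tr}B|$ and the Hilbert–Schmidt norm of $B$ are at most $1/2$. Hence $|\mathrm{tr}B^j|\le2^{-j}$ for all $j\ge1$, and the series for $\log\det(I_n+B)$ gives $\det(I_n+B)\ge e^{-1}$. By the area formula and injectivity, the integral of the Jacobian determinant over $\Omega$ is the volume of $T(\Omega)$, which is at most 1. Therefore

$$\mathrm E\Big[\mathbf 1_\Omega\prod_t(1+\lambda\psi_t)\Big]\le e. \tag{6}$$

Each $\psi_t$ is an indicator minus a number in $[0,k_t/r]$. So $\sum_t\psi_t^2\le\sum_t|\psi_t|\le|S|+2V$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, (6) yields

$$\mathrm E\big[\mathbf 1_\Omega\exp(\lambda S-\lambda^2|S|-2\lambda^2V)\big]\le e.$$

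Markov's inequality with $\lambda=\pm\min\{1/(8M),\sqrt{x/V}\}$ bounds the probability of $\{\eta\in\Omega,\ |S|>16Mx+6\sqrt{Vx}\}$ by $2e^{1-x}$. □

### 5.2. Reductions and weighted sums

**Truncation.** By (ii) we can take $R$ to be a power of $\log n$ such that

$$P\big(\max_t|\eta_t|\vee|\mathbf Y_0|>R\big)\le n^{-10},\qquad \mathrm E\,\eta_t^2\mathbf 1\{|\eta_t|>R\}\le n^{-10}.$$

Put $J=(-R-4,R+4)$ and $\mathbb B=[-R,R]^n$. In Sections 5.2–5.6 we condition on a value of $\mathbf Y_0$ with $|\mathbf Y_0|\le R$, and on $\eta\in J^n$. The $\eta_t$ remain independent, with $|\mathrm E\eta_t|\le2n^{-10}$, $\mathrm{Var}\,\eta_t\ge c$ and $P(\eta\notin\mathbb B)\le2n^{-10}$.

Let $f_t$ and $F_t$ refer to the conditional law. By (iii) there is $r_0\le1/2$, a negative power of $\log n$, with $|(\log f_t)'|\le1/(4r_0)$ on $J$. So $f_t$ varies by at most a factor 2 on subintervals of length $2r_0$, and $f_t\lesssim1$.

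Iterating (1) gives $\mathbf Y_{t-1}=X_t(\eta)$, where

$$X_t(y)=x_t+\sum_{j<t}b_{tj}y_j,\qquad |x_t|\le CR\rho^t,\qquad|b_{tj}|\le C\rho^{t-j}.$$

In particular $|X_t|\lesssim1$ on $J^n$. For $t>p$, the matrix $(b_{t,t-1},\dots,b_{t,t-p})$ is triangular with unit diagonal and bounded entries. Hence

$$|v|\le C\sum_{i=1}^p|v'b_{t,t-i}|\qquad(v\in\mathbb R^p,\ t>p). \tag{7}$$

**Lemma 2.** *Let $U_g:J^n\to\mathbb R$, $g\in\mathcal H\cup\{0\}$, with $U_0=0$. Suppose that changing the $j$-th argument changes $U_g-U_{\tilde g}$ by at most $L\sum_t\rho^{|t-j|}|g_t-\tilde g_t|$. Then*

$$\sup_{g\in\mathcal H}|U_g(\eta)-\mathrm EU_g(\eta)|\lesssim Lw(\mathcal H),$$

*both in expectation and with probability at least $1-n^{-10}$.*

*Proof.* By McDiarmid's inequality and Young's convolution inequality, the centred increments are sub-Gaussian with scale $CL\|g-\tilde g\|$. For such a process, generic chaining and Talagrand's majorizing measure theorem bound the supremum by $CL(w(\mathcal H)+x\sup_{\mathcal H}\|g\|)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Finally, $\sup_{\mathcal H}\|g\|\le Cw(\mathcal H)$. □

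The lemma applies, with $L=Cauv$, to sums

$$\sum_{j<t}a_{tj}\,u_t(\eta_t)\,v_j(\eta_j)\,g_t'b_{tj},\qquad |a_{tj}|\le a,\quad|u_t|\le u,\quad|v_j|\le v. \tag{8}$$

Take $v_j(x)=x$ and use the bounds on $\mathrm E\eta_j$ and $x_t$. For any fixed functions with $|u_t|\lesssim1$ we obtain

$$\sup_{g\in\mathcal G_n}\Big|\sum_tu_t(\eta_t)g_t'X_t(\eta)\Big|\lesssim D\quad\text{with probability at least }1-n^{-10}. \tag{9}$$

**Reduction to a finite class.** We may assume that $\theta+\mathcal G_n$ is a non-empty subset of $\Theta_n$. Define the quadratic polynomials

$$\ell_g(y)=\sum_t\Big[y_t\,g_t'X_t(y)-\tfrac12(g_t'X_t(y))^2\Big]-\mathrm{pen}(\theta+g),$$

so that $\ell_g(\eta)=\frac12\|\eta\|^2-Q(\theta+g)$.

Partition $\mathcal G_n$ into finitely many cells of diameter at most $n^{-3}$. In each cell choose a point whose penalty is within $1/n$ of the infimum over the cell, and let $G$ be the set of chosen points. Let $\hat g=\hat g(\eta)$ be the first maximizer of $\ell_g(\eta)$ in a fixed ordering of $G$, and put

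$$Z_g(y)=\ell_g(y)-\ell_{\hat g}(y),\qquad \mathcal E(g)=\mathcal E_\eta(g)=-Z_g(\eta)\ge0.$$

In $Z_g(y)$, the index $\hat g$ stays fixed as $y$ varies. If $\hat\theta-\theta\in\mathcal G_n$, then by (4) the point $\bar g\in G$ chosen in its cell satisfies

$$\mathcal E(\bar g)\le3D/n,\qquad\max_t|(\hat\theta_t-\theta_t-\bar g_t)'X_t(\eta)|\le1/n. \tag{10}$$

**Derivatives.** Let $N_g$ be the strictly lower triangular matrix with entries $g_t'b_{tj}$, and let $h^g=(g_t'X_t(y))_t$. Then $\nabla\ell_g=h^g+N_g'(y-h^g)$, and the Hessian of $\ell_g$ is $N_g+N_g'-N_g'N_g$. Write $H$ for the Hessian of $Z_g$. By (5) and the decay of $b_{tj}$,

$$\|Hv\|\le C\min\{\|v\|,\sqrt D\,\|v\|_\infty\},\qquad\|\nabla Z_g(\eta)\|\lesssim\sqrt D,\qquad|\partial_tZ_g(\eta)|\lesssim1. \tag{11}$$

Put $q_s(g)=\sum_t\rho^{|t-s|}|g_t|^2$ and $\bar q_s=q_s(g)+q_s(\hat g)$, so that $\sum_s\bar q_s\le CD$. Entries of $N_g'N_g$ with both indices in $\{s-p,\dots,s\}$ are bounded by $Cq_s(g)$. Together with (7), this gives for $s>p$

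$$\max_{s-p\le j\le s}|H_{jj}|\le C\bar q_s,\qquad|g_s-\hat g_s|\le C\sum_{i=1}^p|H_{s,s-i}|+C\bar q_s. \tag{12}$$

### 5.3. Near-minimizers of the least squares criterion

We perturb $\eta$ by Metropolis steps. Let $\varphi_t(x)=f_t(x)\min\{1,(R+2-|x|)_+\}$. A *step of size* $r\le r_0$ at site $t$ moves $x$ to $x\pm r$ with probabilities

$$\frac{\min\{\varphi_t(x),\varphi_t(x\pm r)\}}{2f_t(x)},$$

and otherwise leaves $x$ unchanged. The step stays in $J$ and is reversible with respect to $f_t$. If $|x|\le R$, each of the two moves has probability at least $1/4$. The mean displacement $\mu_t(x)$ satisfies $\mathrm E\mu_t(\eta_t)=0$. It vanishes for $|x|\ge R+2$, and otherwise

$$|\mu_t(x)|\le r\,\frac{|\varphi_t(x+r)-\varphi_t(x-r)|}{2f_t(x)}\lesssim r^2.$$

Let $A$ be a random set of sites, independent of $\eta$, with $P(t\in A)\le\pi$ for all $t$. Perform independent steps of size $r$ at the sites in $A$, and call the displacement $\xi$. Then $\eta+\xi$ has the same law as $\eta$. Write $\mathrm E_\eta$ for expectation given $\eta$, and $Z^*=\max_{g\in G}Z_g\ge0$.

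**Lemma 3.** *There is $W=W(\eta)\ge0$ with $\mathrm EW\lesssim\pi r^2D$ such that*

$$\mathrm E_\eta Z^*(\eta+\xi)\le W,\qquad \mathrm E_\eta|Z_g(\eta+\xi)|\le\mathcal E(g)+W\quad\text{for all }g\in G.$$

The proof adapts the exchange argument that links stability and generalization (Bousquet and Elisseeff, 2002).

*Proof.* Let $\Xi=\max_g|\mathrm E_\eta\ell_g(\eta+\xi)-\ell_g(\eta)|$. Write $\pi_t=P(t\in A)$, $\pi_{tj}=P(t,j\in A)$ and $\mu_t=\mu_t(\eta_t)$. The conditional mean increment of $\sum_ty_tg_t'X_t(y)$ is

$$\sum_t\pi_t\mu_tg_t'x_t+\sum_{j<t}g_t'b_{tj}\big(\pi_t\mu_t\eta_j+\pi_j\eta_t\mu_j+\pi_{tj}\mu_t\mu_j\big).$$

The first sum is $\tilde O(\pi r^2)$. The second consists of three centred sums of type (8), whose expected suprema are $\tilde O(\pi r^2D)$.

The conditional mean and second moment of $X_t(\eta+\xi)-X_t(\eta)$ are both $\tilde O(\pi r^2)$. So the conditional mean increment of $\sum_t(g_t'X_t)^2$ is $\tilde O(\pi r^2\|g\|^2)$. Hence $\mathrm E\Xi\lesssim\pi r^2D$.

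Since $\max_g\ell_g(\eta+\xi)$ has the same law as $\ell_{\hat g}(\eta)$,

$$\mathrm EZ^*(\eta+\xi)=\mathrm E[\ell_{\hat g}(\eta)-\ell_{\hat g}(\eta+\xi)]\le\mathrm E\Xi.$$

Also $|Z_g|\le2Z^*-Z_g$ and $-\mathrm E_\eta Z_g(\eta+\xi)\le\mathcal E(g)+2\Xi$. Take $W=2\mathrm E_\eta Z^*(\eta+\xi)+2\Xi$. □

Let $m=\lceil\log^2n\rceil$. For a small constant $c_0>0$, fixed in the next proof, put

$$G_t=\{g\in G:\ |g_s|\le c_0\text{ whenever }|s-t|\le m\}.$$

By (5), each $g\in G$ lies in $G_t$ for all but $\tilde O(D)$ values of $t$.

**Lemma 4.** *There is a Borel set $\Omega\subset\mathbb B$ with $P(\eta\notin\Omega)\le C(\log n)^{-b-1}$ on which the following hold.*

*(a) $\|\nabla Z_g(\eta)\|^2\lesssim D(\mathcal E(g)+D/n)$ for all $g\in G$.*

*(b) $\sum_t\min\{u,|g_t-\hat g_t|\}^2\lesssim Du$ for all $g\in G$ and $u\ge\mathcal E(g)$.*

*(c) There are $d_t=d_t(\eta)\ge\max\{D/n,\ |\hat g_t|^2,\ \mathbf 1\{\hat g\notin G_t\}\}$ with $\sum_td_t\lesssim D$ such that*

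$$|g_t-\hat g_t|+|\partial_tZ_g(\eta)|\lesssim d_t+\mathcal E(g)\qquad\text{for all $t$ and all }g\in G_t.$$

*Proof.* By a *pair* we mean a set $\{s-i,s\}$ with $p<s\le n$ and $1\le i\le p$. Sorting the pairs by $i$ and by the parity of $\lfloor s/i\rfloor$ gives $2p$ families, each consisting of disjoint pairs. We apply Lemma 3 to the following perturbations.

1. $A=\{1,\dots,n\}$ and $r=2^{-l}r_0\ge1/(2\sqrt n)$, $l=0,1,\dots$
2. $r=r_0$, and each pair of one family is included in $A$ independently with probability $\pi=2^{-l}\ge1/(2n)$, $l=0,1,\dots$
3. $r=r_0$, and $A$ is one uniformly chosen pair, so that $\pi\le C/n$.

These are $O(\log n)$ perturbations. Let $\Omega$ be the part of $\mathbb B$ on which each $W$ is at most $(\log n)^{b+2}$ times the bound on its mean. Markov's inequality gives the probability bound. Fix $\eta\in\Omega$.

*(a)* Use perturbation 1, with conditionally independent copies $\xi,\tilde\xi$. Then

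$$Z_g(\eta+\xi)-Z_g(\eta+\tilde\xi)=(\xi-\tilde\xi)'\nabla Z_g(\eta)+\tfrac12(\xi-\tilde\xi)'H(\xi+\tilde\xi).$$

Given the unordered values $\{\xi_s,\tilde\xi_s\}$ for all $s$, the vector $\xi+\tilde\xi$ is fixed and the $\xi_s-\tilde\xi_s$ have independent symmetric signs. By (11), the second term has absolute mean at most $Cr^2\sqrt D$. Since $\mathrm E_\eta|\xi_s-\tilde\xi_s|\ge r/4$, the inequalities of Khintchine and Jensen show that the first term has absolute mean at least $cr\|\nabla Z_g(\eta)\|$. Lemma 3 now gives

$$r\|\nabla Z_g(\eta)\|\lesssim\mathcal E(g)+r^2D.$$

Let $r_*=(\mathcal E(g)/D+1/n)^{1/2}$. If $r_*\le r_0$, choose $r\in[r_*/2,r_*]$ to obtain $\|\nabla Z_g(\eta)\|\lesssim Dr_*$. If $r_*>r_0$, the same bound follows from (11). This proves (a).

*(b)* For $u<D/n$ the sum is at most $nu^2\le Du$. For $u>1$ it is at most $4D\le4Du$. Otherwise use perturbation 2 with $\pi\in[u/(2D),u/D]$.

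As $\eta\in\mathbb B$, each step is a mixture that gives weight $1/2$ to a symmetric move $\pm r_0$. Let $\iota_{sj}$ indicate that the pair $\{j,s\}$ is included and that both its sites use this symmetric component. The $\iota_{sj}$ are independent Bernoulli variables with mean $\pi/4$.

Condition on everything except the signs of the symmetric moves. Then $Z_g(\eta+\xi)$ is a polynomial of degree at most two in these signs. If $\iota_{sj}=1$, the product of the signs at $s$ and $j$ has coefficient $r_0^2H_{sj}$. Bonami's inequality states that $\|Z\|_{L_4}\le3\|Z\|_{L_2}$ for such polynomials (O'Donnell, 2014, Chapter 9). By Hölder's inequality, it implies $\|Z\|_{L_2}\le9\|Z\|_{L_1}$. Therefore, summing over the pairs of the family,

$$\mathrm E_\eta\Big(\sum\iota_{sj}H_{sj}^2\Big)^{1/2}\lesssim\mathcal E(g)+\pi D\le2u.$$

Let $T=\sum\iota_{sj}\min\{u,|H_{sj}|\}^2$ and $\nu=\mathrm E_\eta T$. Then $\mathrm E_\eta T^2\le\nu^2+u^2\nu$. If $\nu\ge u^2$, Hölder's inequality gives

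$$\mathrm E_\eta\sqrt T\ge\nu^{3/2}(\mathrm E_\eta T^2)^{-1/2}\ge\sqrt{\nu/2}.$$

So in either case $\nu\lesssim u^2$, that is, $\sum\min\{u,|H_{sj}|\}^2\lesssim u^2/\pi\le2Du$.

By (12), for $s>p$,

$$\min\{u,|g_s-\hat g_s|\}^2\le C\sum_{i=1}^p\min\{u,|H_{s,s-i}|\}^2+Cu\bar q_s.$$

Sum over $s$ and use the bound for each of the $2p$ families. The sites $s\le p$ contribute at most $pu^2\le pDu$. This proves (b).

*(c)* For $s>p$, let $d_s^0$ be the largest value of $Z^*(\eta\pm r_0\mathbf e_s\pm r_0\mathbf e_{s-i})$ over both signs and $i\le p$, where $\mathbf e_s$ is the $s$-th unit vector. Put $d_s^0=0$ for $s\le p$. Perturbation 3 gives $\sum_sd_s^0\le16pnW\lesssim D$.

For $j=s-i$ and all signs $a_1,a_2$,

$$-\mathcal E(g)+r_0\big(a_1\partial_sZ_g(\eta)+a_2\partial_jZ_g(\eta)\big)+r_0^2a_1a_2H_{sj}+\tfrac12r_0^2(H_{ss}+H_{jj})\le d_s^0.$$

Averaging over $a_2$ bounds $|\partial_sZ_g(\eta)|$. Averaging $(a_1,a_2)$ with $(-a_1,-a_2)$ bounds $|H_{sj}|$. With $g^\circ=g-\hat g$ and (12), we obtain for $s>p$

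$$|g_s^\circ|+|\partial_sZ_g(\eta)|\le Cr_0^{-2}(d_s^0+\mathcal E(g))+Cq_s(\hat g)+Cq_s(g^\circ). \tag{13}$$

Let $\tau=\sqrt\rho$ and

$$d_t=\sum_s\tau^{|s-t|}\big(d_s^0+q_s(\hat g)\big)+\frac Dn+\mathbf 1\{t\le m+p\text{ or }\hat g\notin G_t\}.$$

Then $\sum_td_t\lesssim D$. If the indicator equals one, the claim follows from (5) and (11).

Otherwise let $g\in G_t$ and $\Gamma=\max_s\tau^{|s-t|}|g^\circ_s|$. Since both $g$ and $\hat g$ lie in $G_t$, we have $\tau^{|l-t|}|g^\circ_l|^2\le2c_0\Gamma+C\tau^m$ for every $l$. Also $\tau^{|s-t|}\rho^{|l-s|}\le\tau^{|l-t|}\tau^{|l-s|}$. Hence

$$\tau^{|s-t|}q_s(g^\circ)\le C(c_0\Gamma+\tau^m).$$

Multiply (13) by $\tau^{|s-t|}$ and use $\tau^m\le1/n\le d_t$. For $s>p$ this gives

$$\tau^{|s-t|}\big(|g_s^\circ|+|\partial_sZ_g(\eta)|\big)\le Cr_0^{-2}(d_t+\mathcal E(g))+C_0c_0\Gamma,$$

where $C_0$ does not depend on $c_0$. For $s\le p$ we have $\tau^{|s-t|}|g_s^\circ|\le C\tau^m$. The choice $c_0=1/(2C_0)$ yields $\Gamma\lesssim d_t+\mathcal E(g)$. Taking $s=t$ in the last display completes the proof. □

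### 5.4. A Lipschitz envelope

By Lemma 4(c) there is $\Lambda\ge1$, a power of $\log n$, such that on $\Omega$

$$|h_t^g-h_t^{\hat g}|\le\Lambda(d_t+\mathcal E(g))\quad\text{for all }g\in G_t,\qquad\text{where }h_t^g=g_t'X_t(\eta). \tag{14}$$

Let $[x]$ denote the projection of $x$ onto $[-r_0,r_0]$, and put $\max\emptyset=-\infty$. For $\eta\in J^n$ define

$$k_t(\eta)=\Big[\max_{g\in G_t}\big\{h_t^g(\eta)-2\Lambda\,\mathcal E_\eta(g)\big\}\Big]. \tag{15}$$

Since $G$ is finite, $k$ is locally Lipschitz.

**Lemma 5.** *On $\Omega$ we have $|k_t-h_t^{\hat g}|\lesssim d_t$, $\sum_tk_t^2\lesssim D$ and $\sum_t|k_t|\lesssim\sqrt{nD}$. The Lipschitz and derivative conditions of Lemma 1 hold on $\Omega$ with $M\lesssim D$.*

*Proof.* If $\hat g\in G_t$, then by (14) the maximum in (15) lies between $h_t^{\hat g}$ and $h_t^{\hat g}+\Lambda d_t$. Moreover $|h_t^{\hat g}-[h_t^{\hat g}]|\le(h_t^{\hat g})^2/r_0\lesssim d_t$. If $\hat g\notin G_t$, then $d_t\ge1$. In both cases $|k_t-h_t^{\hat g}|\lesssim d_t$. As this difference is also $\tilde O(1)$, we get $k_t^2\lesssim d_t$. The bounds on the two sums follow.

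Suppose that $k_t>-r_0$, and let $g$ attain the maximum in (15). If $\hat g\in G_t$, comparison with $\hat g$ and (14) give $\mathcal E(g)\le d_t$. Otherwise $2\Lambda\mathcal E(g)\le h_t^g+r_0\lesssim1\le d_t$. Lemma 4(a) and (c) therefore give

$$\|\nabla Z_g(\eta)\|^2\lesssim Dd_t,\qquad|\partial_tZ_g(\eta)|\lesssim d_t,\qquad\|\nabla h_t^g\|^2\le C|g_t|^2\lesssim d_t. \tag{16}$$

*Derivatives.* At every point, $k_t$ coincides with $\pm r_0$ or with one of the finitely many polynomials $h_t^g+2\Lambda(\ell_g-\ell_{\tilde g})$, $g,\tilde g\in G$. Two locally Lipschitz functions have equal gradients almost everywhere on the set where they coincide. So almost everywhere on $\Omega$, either $\nabla k_t=0$ or $\nabla k_t=\nabla h_t^g+2\Lambda\nabla Z_g$ with $g$ as in (16). Since $h_t^g$ does not depend on $\eta_t$,

$$\sum_t|\partial_tk_t|\lesssim D,\qquad\sum_t\|\nabla k_t\|^2\lesssim D^2.$$

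*Lipschitz bound.* Let $\eta,\tilde\eta\in\Omega$ and $v=\tilde\eta-\eta$. Write $\tilde g=\hat g(\tilde\eta)$ and $\tilde d_t=d_t(\tilde\eta)$. Since $Z_{\tilde g}(\tilde\eta)\ge0$, (11) and Lemma 4(a) give

$$\mathcal E_\eta(\tilde g)\le Z_{\tilde g}(\tilde\eta)-Z_{\tilde g}(\eta)\lesssim\sqrt{D(\mathcal E_\eta(\tilde g)+D/n)}\,\|v\|+\|v\|^2.$$

Solving this inequality, and then exchanging $\eta$ and $\tilde\eta$, shows that

$$u:=\mathcal E_\eta(\tilde g)+\mathcal E_{\tilde\eta}(\hat g)+\|v\|^2\lesssim D\|v\|\big(\|v\|+n^{-1/2}\big). \tag{17}$$

Suppose that $k_t(\eta)>k_t(\tilde\eta)$. Then $k_t(\eta)>-r_0$, and a maximizer $g$ at $\eta$ satisfies (16). Use this $g$ as a competitor at $\tilde\eta$, and note that

$$\mathcal E_{\tilde\eta}(g)-\mathcal E_\eta(g)=\mathcal E_{\tilde\eta}(\hat g)-\big(Z_g(\tilde\eta)-Z_g(\eta)\big).$$

This gives $k_t(\eta)-k_t(\tilde\eta)\lesssim\sqrt{Dd_t}\,\|v\|+u$. The opposite case is symmetric. The first part of the lemma gives a second bound,

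$$|k_t(\eta)-k_t(\tilde\eta)|\lesssim d_t+\tilde d_t+|\hat g_t-\tilde g_t|+\sqrt{d_t}\,\|v\|.$$

Combining the two bounds,

$$|k_t(\eta)-k_t(\tilde\eta)|\lesssim\sqrt{D(d_t+\tilde d_t)}\,\|v\|+\min\{u,d_t+\tilde d_t\}+\min\{u,|\hat g_t-\tilde g_t|\}.$$

Square and sum, using $\min\{u,d\}^2\le ud$ and Lemma 4(b). The result is

$$\|k(\eta)-k(\tilde\eta)\|^2\lesssim D^2\|v\|^2+\min\{Du,\ nu^2\}.$$

By (17), $Du\lesssim D^2\|v\|^2$ if $\|v\|\ge n^{-1/2}$, and $nu^2\lesssim D^2\|v\|^2$ otherwise. □

### 5.5. Proof of Theorem 1

Put $\omega=7\Lambda D/n$. We may assume $\omega\le1/2$, since otherwise the assertion follows from $\Delta_n\le1$.

Choose a grid of at most $n^2$ points in $[-R-3,R+3]$ that has mesh at most $1/n$ and extends beyond $\pm(R+2)$. Choose it to avoid the countably many atoms of the variables $\eta_t-k_t(\eta)$.

For each grid point $z$ and each $j\le n$, apply Lemma 1 to $(k_1,\dots,k_j,0,\dots,0)$ with $r=r_0$ and $x=10\log n$. By Lemma 5 we may take $M\lesssim D$ and $V\lesssim\sqrt{nD}$. Hence on $\Omega$, outside an event of probability $O(n^{-7})$, for all such $z$ and $j$,

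$$\sum_{t\le j}\big(\mathbf 1\{\eta_t\le z+k_t\}-\mathbf 1\{\eta_t\le z\}\big)=\sum_{t\le j}\frac{F_t(z+k_t)-F_t(z)}{P(\eta_t\in I)}\mathbf 1_I(\eta_t)+\tilde O\big(D+(nD)^{1/4}\big).$$

We have $F_t(z+k_t)-F_t(z)=f_t(z)(k_t+\tilde O(k_t^2))$. The function $u_t=f_t(z)\mathbf 1_I/P(\eta_t\in I)$ is bounded by $1/r_0$. By Lemma 5, the sum on the right therefore equals

$$\sum_{t\le j}u_t(\eta_t)\,\hat g_t'X_t+\tilde O(D).$$

By (9) and a union bound, this is $\tilde O(D)$ for all $z$ and $j$, outside another event of probability $O(n^{-7})$. Thus

$$\max_{z,j}\Big|\sum_{t\le j}\big(\mathbf 1\{\eta_t\le z+k_t\}-\mathbf 1\{\eta_t\le z\}\big)\Big|\lesssim n\beta_n(D). \tag{18}$$

Since $f_t\lesssim1$, Bernstein's inequality and a union bound over pairs of grid points give one further fact. With probability $1-O(n^{-5})$, every interval of length at most $\omega+1/n$ in $[-R-2,R+2]$ contains $\tilde O(D)$ of the $\eta_t$.

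Now suppose that $\hat\theta-\theta\in\mathcal G_n$, and write $\hat\eta_t=\eta_t-h_t$ with $h_t=(\hat\theta_t-\theta_t)'X_t$. For all but $\tilde O(D)$ indices, $\bar g\in G_t$ and $\bar g_t'X_t\le r_0$. For those indices, (10) and (15) give $h_t\le k_t+\omega$.

Given $|z|\le R+1$, let $z^+$ be the first grid point not below $z+\omega$. Then

$$\sum_{t\le j}\big(\mathbf 1\{\hat\eta_t\le z\}-\mathbf 1\{\eta_t\le z\}\big)\le\sum_{t\le j}\big(\mathbf 1\{\eta_t\le z^++k_t\}-\mathbf 1\{\eta_t\le z^+\}\big)+\#\{t:z<\eta_t\le z^+\}+\tilde O(D).$$

The right-hand side is $\tilde O(n\beta_n(D))$.

For the lower bound, use the envelope

$$\underline k_t=-\Big[\max_{g\in G_t}\{-h_t^g-2\Lambda\mathcal E(g)\}\Big].$$

The proof of Lemma 5 is unchanged when $h_t^g$ is replaced by $-h_t^g$, so Lemma 5 and (18) hold for $\underline k$ as well. We have $h_t\ge\underline k_t-\omega$ for all but $\tilde O(D)$ indices, and the last grid point not above $z-\omega$ takes the place of $z^+$.

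Finally, if $|z|>R+1$ and $\eta\in\mathbb B$, the two indicators can differ only when $|h_t|>1$. By (5) there are $\tilde O(D)$ such indices.

Including the conditioning in Section 5.2, the exceptional probability is $O((\log n)^{-b-1})+O(n^{-5})$. □

### 5.6. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We use the standard peeling argument for least squares (van de Geer, 2000). The functions $U_g=\ell_g+\mathrm{pen}(\theta+g)$ satisfy the hypothesis of Lemma 2 with $L\lesssim1$, because the $g_t$ are bounded. By (7), $\mathrm{Var}(g_t'X_t)\ge c|g_t|^2$ for $t>p$. So for some $0<c\le1$,

$$\mathrm EU_g\le C-c\|g\|^2,\qquad|\mathrm EU_g|\lesssim1+\|g\|^2.$$

If $C_1$ is large, Lemma 2 shows that, with probability tending to one, $|U_g-\mathrm EU_g|\le cu/4$ on $\mathcal G(u)$ for all $u=2^lD\le2n^2$, $l\ge0$. On this event, any fixed $g^*\in\mathcal G(D)$ has $|\ell_{g^*}(\eta)|\lesssim D$.

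Let $v=\|\hat\theta-\theta\|^2+\mathrm{pen}(\hat\theta)$. Comparison with $g^*$ in (4) gives $v\lesssim n$. If $v>D$, choose $u=2^lD$ with $u/2<v\le u$. Then

$$\ell_{g^*}(\eta)-1\le\ell_{\hat\theta-\theta}(\eta)\le C-cv+cu/4\le C-cv/2.$$

Hence $v\le D'$ for a non-random $D'$ with $D\le D'\lesssim D$. If $D'\le n$, apply Theorem 1 to $\mathcal G(D')$. Otherwise (3) is trivial. □

*Proof of Corollary 1.* In each case we apply Theorem 2. If the resulting $D$ exceeds $n$, the claimed bound is trivial.

(a) Dudley's entropy bound gives $w(\mathcal G(u))\le Cn^{a/4}u^{1/2-a/4}$. So we may take $D\lesssim n^{a/(2+a)}$.

(b) A covering at $d_n$-distance $1/n$ gives $w(\mathcal G(u))\le C(\sqrt{uk_n}+1)$. So we may take $D\lesssim k_n$.

(c) Put $\lambda=(\log n)^{C_2}$. Functions in $\theta+\mathcal G(u)$ have at most $u/\lambda$ jumps. Their entropy at distance $1/n$ is therefore at most $C(u/\lambda+1)\log n$. As in (b), $w(\mathcal G(u))\le Cu\sqrt{(\log n)/\lambda}$ for $u\ge\lambda$. This is the required bound if $C_2>2C_1+1$.

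A step function with $k$ jumps approximates $\theta$ at all points $t/n$ within $Ck^{-s}$, where $s=1$ in the case of bounded variation. The choice $k=\lceil n^{1/(2s+1)}\rceil$ shows that $\mathcal G(D)\neq\emptyset$ for $D=C\lambda n^{1/(2s+1)}$. □

### 5.7. Proof of Theorem 3

Every $g\in\Theta_n$ has $\|g\|^2=c_1^2D$. Also $w(\Theta_n)\le\delta\sum_B|B|^{1/2}\le c_1D$, where $B$ runs over the intervals. So (5) holds.

(a) The least squares residuals satisfy

$$\sum_t\eta_t^2-\sum_t\hat\eta_t^2=2\delta\sum_B\Big|\sum_{t\in B}\eta_t\eta_{t-1}\Big|-\delta^2\sum_t\eta_{t-1}^2.$$

The inner sums form a 1-dependent sequence, with variances $|B|$ and fourth moments $O(|B|^2)$. So the sum of their absolute values has mean at least $c\sqrt{nD}$ and variance $O(n)$. For small $c_1$, the right-hand side therefore exceeds a positive multiple of $D$ with probability tending to one.

The left-hand side equals $2n\int z\,(\hat F_n-F_n)(1,z)\,dz$. This is at most $2n\Delta_n\max_t(\eta_t^2\vee\hat\eta_t^2)$, and the maximum is at most $C\log n$ with probability tending to one.

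(b) Put $\chi_t^\pm=\mathbf 1\{\eta_t\le\pm\delta\eta_{t-1}\}-\mathbf 1\{\eta_t\le0\}$. Each of the sequences $\chi_t^+$, $\chi_t^-$ and $\chi_t^+-\chi_t^-$ is centred and 1-dependent, with values in $\{-1,0,1\}$. A term is non-zero with probability of exact order $\delta$, and two neighbouring terms are both non-zero with probability $O(\delta^2)$.

A sum over $l\ge1/\delta$ consecutive terms thus has variance of exact order $l\delta$. Its fourth moment is $O((l\delta)^2)$, as is seen by separating even and odd indices. Take $l=n$ and apply the Paley–Zygmund inequality to the square of $\sum_t\chi_t^+=n(\hat F_n-F_n)(1,0)$.

(c) Let $S_B^\pm=\sum_{t\in B}\chi_t^\pm$, and on each interval choose the sign with the larger sum. Then

$$n(\hat F_n-F_n)(1,0)=\sum_B\max\{S_B^+,S_B^-\}.$$

Here $|B|\delta$ is of order $\sqrt{n/D}\to\infty$. By the moment bounds in (b),

$$\mathrm E\max\{S_B^+,S_B^-\}=\tfrac12\mathrm E|S_B^+-S_B^-|\ge c(n/D)^{1/4}.$$

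The sum over $B$ has mean at least $cn^{1/4}D^{3/4}$ and variance $O(\sqrt{nD})$. Since $D\to\infty$, Chebyshev's inequality completes the proof. □

### 5.8. Proof of Corollary 2

Let $\bar F(q)=P(|\eta_1|\ge q)$ and $\mathbb K_n(\alpha,q)=n^{-1/2}\sum_{t\le\alpha n}(\mathbf 1\{|\eta_t|\ge q\}-\bar F(q))$. Statement (2) also controls left limits. So, uniformly in $\alpha$,

$$\hat G_n(\alpha)=\alpha\bar F(\hat q)+n^{-1/2}\mathbb K_n(\alpha,\hat q)+o_P(n^{-1/2}).$$

The $\eta_t$ have no ties, so by (2) the largest jump of $\hat F_n(1,\cdot)$ is $o_P(n^{-1/2})$. Hence $\hat G_n(1)=\gamma+o_P(n^{-1/2})$, and $\hat q\to q_\gamma=\bar F^{-1}(\gamma)$ in probability. Asymptotic equicontinuity of the i.i.d. sequential empirical process now gives, uniformly in $\alpha$,

$$\sqrt n\,(\hat G_n(\alpha)-\alpha\gamma)=\mathbb K_n(\alpha,q_\gamma)-\alpha\mathbb K_n(1,q_\gamma)+o_P(1).$$

The result follows from Donsker's theorem for partial sums. □
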